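# Pareto criticality of cluster points: a necessary and sufficient parameter condition for bounded inexact multiobjective proximal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bento, Cruz Neto, Meireles and Soubeyran proved that the cluster points of their inexact multiobjective proximal point algorithm are Pareto critical. They assumed regularization parameters bounded above and away from zero, weights bounded away from zero, and relative tolerances bounded away from one. For two or more objectives, we determine exactly the parameter sequences for which this conclusion holds for all bounded generated sequences of all locally Lipschitz problems on Hadamard manifolds. Either the regularization parameters have infimum zero, or their reciprocals have a divergent sum and an explicit excursion cost is positive. If the tolerances stay away from one, divergence of that sum is by itself necessary and sufficient, for arbitrary weights and without boundedness of the iterates. Sufficiency extends to totally bounded sequences and lower semicontinuous objectives on metric spaces, with a metric notion of criticality. Necessity follows from Lipschitz counterexamples in $\mathbb R$ and $\mathbb R^4$.

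**Keywords** Multiobjective proximal method · Relative error · Pareto critical point · Hadamard manifold · Metric space · Trap

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

In this paper we characterize the parameters for which bounded sequences of the inexact multiobjective proximal point method of Bento et al. (2022) can accumulate only at Pareto critical points.

The vector proximal point method was introduced for convex problems by Bonnel et al. (2005). Locally Lipschitz objectives were treated by Bento et al. (2018a) in Euclidean spaces and by Bento et al. (2018b) on Hadamard manifolds. Bento et al. (2022) allowed approximate solutions of the subproblems in the sense of Loridan (1984). Their method has regularization parameters $\lambda_k$, weight vectors $\varsigma^k$ and relative tolerances $\sigma_k$. Their main result, Theorem 3, states that every cluster point is Pareto critical if

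$$0<a_1\le\lambda_k\le a_2,\qquad \varsigma^k_i\ge a_3>0,\qquad \sigma_k\le a_4<1. \tag{1.1}$$

The later analysis of the exact method in Hilbert spaces by Bento et al. (2024, Theorem 5) keeps the same bounds on $\lambda_k$ and $\varsigma^k$. More is known under convexity assumptions. For one convex objective, the condition $\sum 1/\lambda_k=\infty$ is classical (Brézis & Lions, 1978; Güler, 1991), and relative errors on Hadamard manifolds were recently studied by Louzeiro et al. (2026). For quasiconvex objectives, Papa Quiroz et al. (2015) obtain weak Pareto solutions when $\lambda_k\to0$.

We assume no convexity of the objectives. We attach to the parameters a number $\mathcal E\ge0$, defined in (4.2). Our main result, Theorem 3, shows that for $m\ge2$ objectives the following condition is necessary and sufficient for all cluster points of all bounded generated sequences, for all locally Lipschitz problems, to be Pareto critical:

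$$\inf_k\lambda_k=0,\qquad\text{or}\qquad \sum_k\frac1{\lambda_k}=\infty\ \text{ and }\ \mathcal E>0. \tag{1.2}$$

None of the four bounds in (1.1) is necessary. If $\sup\sigma_k<1$, the other three can be replaced by $\sum1/\lambda_k=\infty$, even for unbounded sequences. This case already contains Theorem 3 of Bento et al. (2022). If $\lambda_k$ is bounded above and away from zero, (1.2) becomes $\sup_k\min\{\sigma_k,\sigma_{k+1}\}<1$. We know of no earlier characterization of this kind. We make no claim about convergence of the whole sequence or about weak cluster points.

The sufficiency proof adapts the classical argument that charges a decrease of the objective to each crossing of a neighbourhood of a noncritical point; see, e.g., Bertsekas and Tsitsiklis (2000). The necessity proof needs a counterexample for every parameter sequence violating (1.2). One of its two constructions uses a spiral, a familiar source of nonconvergence (Absil et al., 2005), and the extension formula of McShane (1934).

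Section 2 fixes notation, and Sect. 3 discusses metric criticality. Section 4 contains the algorithm and the characterization. Section 5 relates cluster points to traps, and Sect. 6 concludes.

## 2 Preliminaries

We write $v\preceq w$ if $w-v\in\mathbb R^m_+$, and $v\prec w$ if $w-v\in\mathbb R^m_{++}$. The standard basis of $\mathbb R^m$ is $(e_i)$, and $\mathbf 1=(1,\dots,1)$. A point $x\in C$ is a *weak Pareto solution* for $F=(f_1,\dots,f_m)$ if no $y\in C$ satisfies $F(y)\prec F(x)$. Lower semicontinuity of $F$ is understood componentwise, and $B(x,\rho)$ is an open ball.

Let $M$ be a finite-dimensional Hadamard manifold with distance $d$. We denote the limiting subdifferential by $\partial$ and the limiting normal cone by $N_C$. The following facts are standard; see Mordukhovich (2006) and, for manifolds, Ledyaev and Zhu (2007) and Li et al. (2011).

**Proposition 1** *Let $C\subset M$ be closed, let $f_1,\dots,f_m$ be locally Lipschitz, and let $\varphi$ be $C^1$.*

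1. *If $z$ is a local minimizer of $\max_if_i+\varphi$ on $C$, then $0\in\sum_i\alpha_i\partial f_i(z)+\operatorname{grad}\varphi(z)+N_C(z)$ for some $\alpha\in\mathbb R^m_+$ with $\sum_i\alpha_i=1$.*
2. *The maps $\partial f_i$ and $N_C$ have closed graphs, and $\partial f_i$ is locally bounded.*
3. *If $C$ is convex, then $\langle w,\exp_x^{-1}y\rangle\le0$ for all $x,y\in C$ and $w\in N_C(x)$.*

**Definition 1** (Bento et al., 2022) Let $C\subset M$ be closed and convex, and let $F$ be locally Lipschitz. A point $x\in C$ is *Pareto critical* if for each $y\in C$ there are $i$ and $w\in\partial f_i(x)$ with $\langle w,\exp_x^{-1}y\rangle\ge0$.

**Remark 1** Let $M$ be Euclidean and $x\in\operatorname{int}C$. Suppose there are a vector $u$ and $c>0$ such that $F(y+\tau u)\preceq F(y)-c\tau\mathbf 1$ for all $y$ near $x$ and all small $\tau>0$. Then $\langle w,u\rangle\le-c$ for every Fréchet subgradient $w$ of $f_i$ at a point near $x$, and hence for every $w\in\partial f_i(x)$. So $x$ is not Pareto critical.

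## 3 Metric Pareto criticality

In this section we describe the form of criticality that the convergence analysis provides.

**Definition 2** Let $(C,d)$ be a metric space and $F:C\to\mathbb R^m$. A point $\bar x$ is a *point of uniform descent* if there are $c,\rho\in(0,1]$ such that, for all $x\in B(\bar x,\rho)$ and $r\in[0,\rho]$, some $y\in C$ satisfies

$$d(x,y)\le r,\qquad F(y)\preceq F(x)-cr\mathbf 1. \tag{3.1}$$

Otherwise $\bar x$ is called *metrically critical*.

**Remark 2** Property (3.1) is linear openness of $F+\mathbb R^m_+$. Using its failure as a stationarity notion is a known idea; see Kruger (2009) and Durea and Strugariu (2011). Every weak Pareto solution is metrically critical.

**Theorem 1** *Let $C\subset M$ be closed, let $F:M\to\mathbb R^m$ be locally Lipschitz, and let $\bar x$ be metrically critical for $F$ on $C$. Then*

$$0\in\sum_{i=1}^m\alpha_i\partial f_i(\bar x)+N_C(\bar x)$$

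*for some $\alpha\in\mathbb R^m_+$ with $\sum_i\alpha_i=1$. If $C$ is also convex, then $\bar x$ is Pareto critical.*

*Proof* Uniform descent fails with $c=\rho=1/n$. So there are $x_n\to\bar x$ in $C$ and $r_n\in(0,1/n]$ such that

$$\phi_n(y):=\max_i\,(f_i(y)-f_i(x_n))>-r_n/n\qquad\text{on } C\cap\overline B(x_n,r_n).$$

Let $z_n$ minimize $\phi_n+d^2(x_n,\cdot)/(nr_n)$ on this compact set. The function vanishes at $x_n$ and is positive at distance $r_n$ from $x_n$. Hence $z_n$ is a local minimizer on $C$. The gradient of the quadratic term at $z_n$ has norm at most $2/n$, so items 1 and 2 of Proposition 1 give the inclusion.

If $C$ is convex, item 3 yields $w_i\in\partial f_i(\bar x)$ with $\sum_i\alpha_i\langle w_i,\exp_{\bar x}^{-1}y\rangle\ge0$ for all $y\in C$. For each $y$, one of these inner products is nonnegative. □

The converse of the last assertion fails. For $F(x)=-|x|\mathbf 1$ on $\mathbb R$, the origin is Pareto critical and is a point of uniform descent.

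## 4 Inexact proximal algorithm and convergence analysis

### 4.1 Inexact proximal point algorithm

Fix parameters $\lambda_k>0$, $\sigma_k\in[0,1)$ and $\varsigma^k\in\mathbb R^m_{++}$ with Euclidean norm $1$. A *Lipschitz problem* consists of a Hadamard manifold $M$, a nonempty closed convex set $C\subset M$ and a locally Lipschitz map $F:M\to\mathbb R^m$. Put

$$\Omega_k=\{y\in C:F(y)\preceq F(x^k)\},\qquad F_k=F+\tfrac{\lambda_k}2d^2(x^k,\cdot)\,\varsigma^k.$$

**Algorithm 1** (Bento et al., 2022)

*Initialization:* Choose $x^0\in C$.

*Stopping rule:* If $x^k$ is Pareto critical, all later iterates equal $x^k$.

*Iterative step:* Otherwise choose $x^{k+1}\in\Omega_k$ and $0\preceq\epsilon^k\preceq\sigma_k\frac{\lambda_k}2d(x^k,x^{k+1})\varsigma^k$ so that no $y\in\Omega_k$ satisfies $F_k(y)+d(y,x^{k+1})\epsilon^k\prec F_k(x^{k+1})$.

One may always take the largest admissible $\epsilon^k$. Set

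$$s_k=d(x^k,x^{k+1}),\qquad \psi_k(y)=d^2(x^k,y)+\sigma_ks_k\,d(x^{k+1},y)-s_k^2.$$

The iterative step then says exactly that $x^{k+1}\in\Omega_k$ and

$$\text{for each }y\in\Omega_k\text{ there is }i\text{ with}\quad f_i(x^{k+1})\le f_i(y)+\tfrac12\lambda_k\varsigma_i^k\,\psi_k(y). \tag{4.1}$$

A sequence with these two properties for every $k$ will be called a *proximal sequence*. This notion makes sense in any metric space $C$. We use the notation

$$\theta_k=1-\sigma_k,\qquad h_k=\frac1{\lambda_k\max_i\varsigma^k_i},\qquad \mu_k=\lambda_k\min_i\varsigma_i^k.$$

Note that $1/\lambda_k\le h_k\le\sqrt m/\lambda_k$ and $\mu_kh_k\le1$.

**Definition 3** An *excursion* consists of integers $0\le a<a'\le b$ and numbers $l_k\ge h_k$, $a\le k\le b$, with $\sum_{k=a}^{a'-1}l_k\ge1$ and $\sum_{k=a'}^bl_k\ge1$. The *excursion cost* of the parameters is

$$\mathcal E=\inf\ \sum_{k=a}^b\theta_kl_k(1+\mu_kl_k), \tag{4.2}$$

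where the infimum is over all excursions.

The two halves of an excursion correspond to approaching a noncritical point and leaving it.

### 4.2 Convergence analysis

In this subsection $C$ is a metric space, $m\ge1$, and $(x^k)$ is a proximal sequence. We write $\Delta_k=\max_i(f_i(x^k)-f_i(x^{k+1}))$. The triangle inequality gives

$$\psi_k(y)\le r^2+\sigma_ks_kr-\theta_ks_k^2=(r+s_k)(r-\theta_ks_k)\qquad\text{if }d(x^k,y)\le r. \tag{4.3}$$

**Proposition 2** *For every $k$:*

(i) $\theta_k\mu_ks_k^2\le2\Delta_k$;

(ii) *$\theta_ks_k\le d(x^k,x^j)$ for all $j>k$.*

*If $\bar x$ is a point of uniform descent with constants $c,\rho$, then also:*

(iii) *if $x^k\in B(\bar x,\rho)$ and $\Delta_k<c\rho/2$, then $\theta_k(s_k+h_k)\le5\Delta_k/c^2$;*

(iv) *if $x^{k+1}\in B(\bar x,\rho)$, then $h_k\le3s_k/(2c)$.*

*Proof* We drop the subscript $k$. For (i), take $y=x^k$ in (4.1). For (ii), take $y=x^j$. Since $F(x^j)\preceq F(x^{k+1})$, condition (4.1) forces $\psi(x^j)\ge0$, and (4.3) gives the claim.

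For (iii), apply (3.1) at $x^k$ with $r=\min\{\theta s,\rho\}$. The resulting $y$ lies in $\Omega_k$ and has $\psi(y)\le0$, so $\Delta\ge cr$. Thus $r<\rho$ and $\theta s\le\Delta/c$. If $s>ch/2$, it follows that $\theta h\le2\Delta/c^2$.

If $s\le ch/2$, apply (3.1) with $r=\min\{ch/2,\rho\}$. Now $\psi(y)\le chr$, so $\Delta\ge cr/2$. Hence $r=ch/2$ and $h\le4\Delta/c^2$. In both cases (iii) follows.

For (iv), apply (3.1) at $x^{k+1}$ with small $r>0$. Then $y\in\Omega_k$ and $\psi(y)\le3sr+r^2$, so $cr\le(3sr+r^2)/(2h)$. Divide by $r$ and let $r\to0$. □

**Theorem 2** *Let $F:C\to\mathbb R^m$ be lower semicontinuous, and let $\bar x$ be a cluster point of a proximal sequence $(x^k)$.*

(i) *If $\inf\lambda_k=0$ and $(x^k)$ is bounded, then $\bar x$ is a weak Pareto solution.*

(ii) *Suppose that $\sum1/\lambda_k=\infty$ and $\mathcal E>0$. If $(x^k)$ is totally bounded, or $\sup\sigma_k<1$, or $\inf_{i,k}\varsigma_i^k>0$, then $\bar x$ is metrically critical.*

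*Proof* Monotonicity and lower semicontinuity give $F(\bar x)\preceq F(x^k)$ for all $k$. Hence $\sum\Delta_k<\infty$.

(i) Suppose that $F(y)\prec F(\bar x)$. Then $y\in\Omega_k$ for all $k$, and $\psi_k(y)$ is bounded in $k$. So (4.1) fails when $\lambda_k$ is small enough.

(ii) Suppose that $\bar x$ is a point of uniform descent with constants $c,\rho$. Put

$$B=B(\bar x,\rho),\qquad l_k=h_k+2s_k/\rho,\qquad \kappa_k=\theta_kl_k(1+\mu_kl_k).$$

Since $\mu_kl_k^2\le2h_k+8\mu_ks_k^2/\rho^2$, Proposition 2(i) gives

$$\kappa_k\le\frac3\rho\,\theta_k(s_k+h_k)+\frac{16}{\rho^2}\,\Delta_k. \tag{4.4}$$

By Proposition 2(iii), it follows that

$$\sum_{k:\ x^k\in B}\kappa_k<\infty. \tag{4.5}$$

Suppose that $x^k\in B$ for all large $k$. As $\sum l_k=\infty$, every tail of $(l_k)$ contains an excursion. Then (4.5) gives $\mathcal E=0$, which is excluded. So $x^k\notin B$ for infinitely many $k$.

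Take a large $a'$ with $d(x^{a'},\bar x)<\rho/2$. Let $a<a'$ be the last index with $x^a\notin B$, and let $b\ge a'$ be the first index with $x^{b+1}\notin B$. The steps from $x^a$ to $x^{a'}$ have total length at least $\rho/2$, and so do those from $x^{a'}$ to $x^{b+1}$. Thus $(l_k)_{a\le k\le b}$ is an excursion. As $a'\to\infty$ we have $a\to\infty$, and $\sum_{k=a+1}^b\kappa_k\to0$ by (4.5).

If $\sup\sigma_k<1$, this is already impossible, because $\sum_{k=a'}^b\kappa_k\ge\inf\theta_k>0$.

In the other two cases it suffices to prove $\theta_as_a\to0$. Indeed, (4.4) and Proposition 2(iv) then give $\kappa_a\to0$, so that $\mathcal E=0$.

If $(x^k)$ is totally bounded, then $\inf_{j>k}d(x^k,x^j)\to0$, since otherwise some subsequence would be uniformly separated. Proposition 2(ii) gives $\theta_as_a\to0$.

If all $\varsigma_i^k\ge\alpha>0$, then $\mu_ah_a\ge\alpha$, and Proposition 2(iv) yields $\mu_as_a\ge2c\alpha/3$. Proposition 2(i) now gives $\theta_as_a\le3\Delta_a/(c\alpha)\to0$. □

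### 4.3 Counterexamples

By a *counterexample* we mean a Lipschitz problem in a Euclidean space, with $C$ compact, together with a proximal sequence such that no iterate is Pareto critical and some cluster point is not Pareto critical. The stopping rule is never triggered, so the sequence is generated by Algorithm 1. Our maps $F$ are bounded below. After adding a constant, they satisfy the assumption $F\succ0$ of Bento et al. (2022).

Let $i^+=i^+(k)$ be an index at which $\varsigma_i^k$ is largest. Condition (4.1) holds in particular if

$$f_{i^+}(y)+\frac{|y-x^k|^2-s_k^2}{2h_k}\ge f_{i^+}(x^{k+1})\qquad\text{for all }y\in\Omega_k. \tag{4.6}$$

**Example 1** Suppose that $\sum1/\lambda_k<\infty$, and put $S=1+\sum h_k$. Take $C=[-S,S]$, $F(y)=\max\{y,-S\}\mathbf 1$, $x^0=0$ and $x^{k+1}=x^k-h_k$. Then (4.6) holds. By Remark 1, this is a counterexample for every $m\ge1$.

For the rest of this subsection assume that

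$$m\ge2,\qquad\inf\lambda_k>0,\qquad\sum1/\lambda_k=\infty,\qquad\mathcal E=0.$$

Multiplying $F$ and all $\lambda_k$ by a constant larger than $1$ preserves (4.1), criticality and these assumptions. So we may assume that $h_k\le10^{-3}$ for all $k$. Let $i^-=i^-(k)\ne i^+(k)$ be an index at which $\varsigma_i^k$ is smallest.

**Lemma 1** *At least one of the following holds.*

(I) *For all $\eta>0$ and $k_0$ there are $b>a>k_0$ with*

$$\theta_a(1+\mu_a)+\theta_b(1+\mu_b)+\sum_{a<k<b}h_k\le\eta.$$

(II) *For all $\eta>0$ and $k_0$ there are a finite interval of integers $I\subset(k_0,\infty)$, a set $A\subset I$ and numbers $l_k$, $k\in A$, with*

$$700h_k\le l_k\le\eta,\qquad\theta_k(1+\mu_kl_k)\le\eta,\qquad\sum_{k\in A}l_k\ge7,\qquad\sum_{k\in I\setminus A}h_k\le\eta.$$

*Proof* Take excursions whose sums in (4.2) equal $\varepsilon_n^3$, where $1\ge\varepsilon_n\to0$. Each sum is at least $\theta_ah_a>0$, so the first indices tend to infinity.

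Call an index of the $n$th excursion *long* if $l_k>\varepsilon_n$. A long index satisfies $\theta_k(1+\mu_k)\le2\varepsilon_n$. Among the intervals of the excursion that contain no long index, let $I_n$ maximize $S_n=\sum_{I_n}l_k$. The empty interval is allowed.

Suppose that $S_n\to0$. For large $n$ each half of the excursion contains a long index. Two successive long indices then give (I).

Otherwise $S_n\ge\delta>0$ along a subsequence. Let $A_n=\{k\in I_n:\theta_k(1+\mu_kl_k)\le\varepsilon_n\}$. Then

$$\sum_{I_n\setminus A_n}h_k\le\sum_{I_n\setminus A_n}l_k\le\varepsilon_n^2.$$

Multiplying the $l_k$ by $\max\{700,14/\delta\}$ and taking $n$ large gives (II). □

The constructions use two kinds of steps. *Regular steps* satisfy (4.6). *Jumps* lower only the objective of least weight and are justified by the next lemma.

**Lemma 2** *Write $p=x^k$, $q=x^{k+1}$, $s=|q-p|$, and*

$$\varrho(y)=\min\{|y-p|,|y-q|\},\qquad Q(y)=|y-p|^2+s|y-q|-s^2.$$

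*Then (4.1) holds if $\theta_k\le1/40$, $s\ge640h_k$, and:*

(a) *$F(q)=F(p)-\Delta e_{i^-}$ with $\Delta\ge\theta_ks(320+\mu_ks)$;*

(b) *$F(y)\succeq F(z)-4|y-z|\mathbf 1$ for $y\in C$ and $z\in\{p,q\}$;*

(c) *$Q(y)\ge s\varrho(y)/20$ for $y\in\Omega_k$.*

*Proof* Let $y\in\Omega_k$ and $\varrho=\varrho(y)$. We have $\psi_k(y)=Q(y)-\theta_ks|y-q|$. If $\varrho=|y-q|$, then $\psi_k(y)\ge s\varrho/40$. If $\varrho=|y-p|$, then $\psi_k(y)\ge s\varrho/40-\theta_ks^2$.

So $\psi_k(y)\ge s\varrho/80$ unless $\varrho=|y-p|<80\theta_ks$. When $\psi_k(y)\ge s\varrho/80$, we have $\psi_k(y)/(2h_k)\ge4\varrho$. Then (4.1) holds with $i=i^+$, by (b) and $f_{i^+}(p)=f_{i^+}(q)$. In the remaining case,

$$f_{i^-}(y)+\tfrac12\mu_k\psi_k(y)\ge f_{i^-}(p)-320\theta_ks-\tfrac12\theta_k\mu_ks^2\ge f_{i^-}(q).\qquad\square$$

**Proposition 3** *If* (I) *holds, there is a counterexample in $\mathbb R$.*

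*Proof* The sequence will move slowly to the left in $[-3/2,-1]$, and will make infinitely many short visits to a neighbourhood of $1$.

*Step 1: the indices.* Let $\delta_n=2^{-n}/10$ and $\beta_k=1000\,\theta_k(1+\mu_k)$. Choose $-1=b_0<a_1<b_1<a_2<\cdots$ so that, with $J_n=\{k:b_n<k<a_{n+1}\}$,

$$\sum_{k\in J_n}h_k\ge1\quad(n\ge0),\qquad\beta_{a_n}+\beta_{b_n}+\sum_{a_n<k<b_n}h_k\le\frac{\delta_n^2}{200}\quad(n\ge1).$$

The steps $a_n$ and $b_n$, $n\ge1$, are the jumps. For $a_n<k<b_n$ put $\gamma_k=1$. For $k\in J_n$ put $\gamma_k=\delta_n/\tau_k^2$, where $\tau_k=1+\sum_{b_n<j\le k}h_j$. Then

$$\sum_{J_n}\gamma_kh_k\le\delta_n,\qquad \frac{\delta_n^2}{81}\le W_n:=\sum_{J_n}\gamma_k^2h_k\le\delta_n^2.$$

The upper bounds follow by comparison with $\int_1^\infty\tau^{-2}d\tau$. The lower bound holds because the $h_k$ with $\tau_k\le3$ sum to at least $1$.

*Step 2: the points and values.* Let $v^0=0$. Put $v^{k+1}=v^k-\beta_ke_{i^-(k)}$ at jumps, and $v^{k+1}=v^k-\gamma_k^2h_k\mathbf 1$ otherwise. The $v^k$ decrease to a limit $v^\infty$, and $v^k-v^\infty\preceq2\delta_n^2\mathbf 1$ for $k\in J_n$.

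Define the *left iterates* by

$$x^0=-1,\qquad x^{k+1}=x^k-\gamma_kh_k\ \ (k\in J_n),\qquad x^{b_n+1}=x^{a_n}-3\delta_n\ \ (n\ge1).$$

Define the *right iterates* by

$$x^{a_1+1}=1,\qquad x^{k+1}=x^k+h_k\ \ (a_n<k<b_n),\qquad x^{a_{n+1}+1}=x^{b_n}+2W_n\ \ (n\ge1).$$

The left iterates decrease to some $\underline x\ge-3/2$, and the right iterates increase to some $\bar x<1.01$. Every jump has length in $[2,3]$.

*Step 3: the objective.* Choose $0<\nu_n<\min\{\beta_{a_n},\gamma_{a_n-1}\delta_n\}$ for $n\ge1$. In particular $\nu_n\le W_n$. Prescribe the values

$$F(x^k)=v^k,\qquad F(\underline x)=F(\bar x)=v^\infty,\qquad F(0)=\mathbf 1,\qquad F(2)=v^\infty-(2-\bar x)\mathbf 1,$$

$$F(x^{a_n}-\delta_n)=v^{a_n}-\nu_n\mathbf 1,\qquad F(x^{a_n}-2\delta_n)=v^{a_n}+\nu_n\mathbf 1.$$

Interpolate linearly between adjacent nodes, extend by constants outside $[\underline x,2]$, and take $C=[-2,2]$. Each $f_i$ is $2$-Lipschitz. We have $F\succeq v^\infty$ on $[-2,0]$, and $F\succeq-2\cdot\mathbf 1$ everywhere.

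Since $\beta_{b_n}+\beta_{a_{n+1}}\le W_n$, all slopes on $[1,2]$ lie in $[-1,-1/2]$. The slopes on $[0,1]$ are at most $-1$. Both slopes of every $f_i$ at a left iterate are positive. By Remark 1, neither $\bar x$ nor any iterate is Pareto critical.

*Step 4: the jumps.* We claim that, for $n\ge1$,

$$F(y)\not\preceq v^{b_n}\qquad\text{for }y\in(x^{b_n+1},0]. \tag{4.7}$$

On $(x^{b_n+1},x^{a_n}-2\delta_n]$, the component $i^+(b_n)$ of $F$ is too large. On $[x^{a_n}-2\delta_n,0]$ we have $F\succeq v^{a_n}-\nu_n\mathbf 1$. There the component $i^-(a_n)$ is too large, because $\nu_n<\beta_{a_n}$. This proves (4.7).

By (4.7) and the signs of the slopes, $\Omega_k$ misses $(x^k,0]$ if $x^k$ is a left iterate, and misses $[0,x^k)$ if $x^k$ is a right iterate. The component $i^+(a_n)$ shows that $\Omega_{a_n}$ also misses $[0,x^{a_n+1})$.

Together with (4.7), this shows that at a jump $\Omega_k$ has no point strictly between $x^k$ and $x^{k+1}$. Outside that interval $Q\ge s\varrho$. All hypotheses of Lemma 2 therefore hold.

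*Step 5: the regular steps.* Let $y\in\Omega_k$. If $y$ and $x^k$ have opposite signs, the fraction in (4.6) exceeds $2$, and (4.6) holds.

Otherwise $|y|\ge|x^k|$ by Step 4. With $X=|y|-|x^{k+1}|$, the fraction equals $\gamma_kX+X^2/(2h_k)$. If $x^k$ is a right iterate, the slope bounds give $f_i(y)\ge v_i^{k+1}-\gamma_kX$. If $k\in J_n$, the same inequality holds for $y\ge x^{a_{n+1}}-2\delta_{n+1}$, by the choice of $\nu_{n+1}$ and because $\gamma_j$ decreases along $J_n$. For smaller $y$ we have $X\ge\delta_n$, and so

$$f_i(y)\ge v_i^\infty\ge v_i^{k+1}-2X^2.$$

Thus (4.6) holds in every case. □

**Proposition 4** *If* (II) *holds, there is a counterexample in $\mathbb R^4$.*

*Proof* Let $C$ be the closed ball of radius $5$ about the origin, and put

$$\Gamma(\xi)=(\cos\xi,\sin\xi,e^{-\xi},0),\qquad T(\xi)=(-\sin\xi,\cos\xi,0,0),$$

$$U=(0,0,0,1),\qquad g(\xi)=\max\{0,-\cos\xi\}.$$

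*Step 1: the sequence.* We take $x^k=\Gamma(\xi_k)+t_kU$, with $\xi_{k+1}=\xi_k+l_k$, and assign to it a value $v^k$. Start with $\xi_0=2\pi$, $t_0=0$ and $v^0=0$.

The construction proceeds in stages $n\ge1$, one for each turn. Let $\eta_n=10^{-9}e^{-4\pi(n+1)}$. Stage $n$ starts at an index $k_n$ with $\xi_{k_n}\in[2\pi n,2\pi n+\frac12]$, where $k_1=0$. Apply (II) with $\eta=\eta_n/500$ and $k_0=k_n$ to obtain $I_n$, $A_n$ and $l_k$ for $k\in A_n$. With $a_n=\min I_n$, define during this stage

$$\gamma_k=\eta_n\prod_{j=k}^{a_n-1}(1+h_j)^{-1}\quad(k<a_n),\qquad\gamma_k=\eta_n+g(\xi_k)\quad(k\ge a_n).$$

The steps $k\in A_n$ are jumps. They use the given $l_k$, and

$$t_{k+1}=t_k,\qquad v^{k+1}=v^k-\tfrac23\eta_nl_ke_{i^-(k)}.$$

All other steps are regular, with

$$l_k=\gamma_kh_k,\qquad t_{k+1}=t_k+l_k/4,\qquad v^{k+1}=v^k-\tfrac23\gamma_kl_k\mathbf 1.$$

Let $k_{n+1}$ be the first index with $\xi_k\ge2\pi(n+1)$. Since $\sum_{A_n}l_k\ge7$, the stage uses no step beyond $I_n$.

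The $l_k$ with $k_n\le k<a_n$ telescope to at most $\eta_n$. So $g(\xi_k)=0$ for $k_n\le k\le a_n$, and $\gamma_{k+1}=\gamma_k+l_k$ for $k_n\le k<a_n$. As $g$ is $1$-Lipschitz and $\eta_n$ decreases, for all $k$ we have

$$g(\xi_k)\le\gamma_k\le2,\qquad\gamma_{k+1}\le\gamma_k+l_k,\qquad0\preceq v^k-v^{k+1}\preceq\tfrac23\gamma_kl_k\mathbf 1. \tag{4.8}$$

In stage $n$, every $l_k$ is at most $\eta_n$, and the $l_k$ of the regular steps sum to at most $2\eta_n$. Each component of $v^k$ drops by at most $8\eta_n$. So the limits $t_\infty$ and $v^\infty$ exist. With $\rho_k=e^{-\xi_k}/400$, the choice of $\eta_n$ gives

$$l_k\le\rho_k/10,\qquad t_\infty-t_k\le\rho_k,\qquad v^k-v^\infty\preceq\tfrac18\rho_k^2\mathbf 1. \tag{4.9}$$

Since $\xi_k\to\infty$ and $l_k\to0$, the point $\bar x=(-1,0,0,t_\infty)$ is a cluster point.

*Step 2: the objective.* We attach a segment of descent to each iterate. Let $\chi=10^{-3}$ and $K=1000$. For each $j$, let $j^*$ be the first regular step with $j^*\ge j$. Choose $\nu_j>0$ with

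$$\nu_j\le\chi\min_{k\le j^*}\gamma_k,\qquad\nu_j\le\tfrac23\gamma_{j^*}l_{j^*}.$$

For $r\in[0,1]$ put

$$u_j=U-\tfrac18T(\xi_j),\qquad z(j,r)=x^j+ru_j,\qquad V(j,r)=v^j-(\chi g(\xi_j)+\nu_j)\,r\mathbf 1.$$

Let $Z\subset C$ be the set of all points $z(j,r)$, and define

$$f_i(y)=\inf_{j,r}\ \{V_i(j,r)+K|y-z(j,r)|\}. \tag{4.10}$$

Each $f_i$ is $K$-Lipschitz and bounded below.

*Step 3: geometric estimates.* Fix $k$ and write $T=T(\xi_k)$. Call $j$ *near* if $|\xi_j-\xi_k|\le1/200$, and *far* otherwise. The index $k+1$ is near. For $\xi\ge2\pi$ with $|\xi-\xi_k|\le1/200$, both $\Gamma'(\xi)$ and $T(\xi)$ are within $1/100$ of $T$. Thus, for near $j,j'$ and $D=\xi_j-\xi_{j'}$,

$$z(j,r)-x^{j'}=(D-\tfrac r8)T+(t_j-t_{j'}+r)U+w,\qquad w\perp U,\quad|w|\le\frac{|D|+r/8}{100}. \tag{4.11}$$

Here $t_j-t_{j'}$ lies between $0$ and $D/4$. With $R=|z(j,r)-x^k|$, we claim that

$$r\le9R\ \text{ always},\qquad|\xi_j-\xi_k|\le2R\ \text{ for near }j,\qquad R\ge\rho_k\ \text{ for far }j. \tag{4.12}$$

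For near $j\ge k$, (4.11) with $j'=k$ gives $R\ge r$ and $R\ge0.99D-1.01r/8$. For near $j\le k$ it gives $R\ge0.99(|D|+r/8)$. For far $j$, the third coordinate gives $R\ge\rho_{\min\{j,k\}}\ge|t_j-t_k|$, and then the fourth gives $r\le2R$. This proves (4.12).

By (4.8), (4.9) and (4.12), $v_i^k-v_i^j\le\frac83R$. Also $(\chi g(\xi_j)+\nu_j)r\le27\chi R$. Hence

$$V(j,r)\succeq v^k-4|z(j,r)-x^k|\mathbf 1. \tag{4.13}$$

Substituting in (4.10) gives

$$f_i(y)\ge v_i^k-4|y-x^k|+(K-4)\operatorname{dist}(y,Z),\qquad F(x^k)=v^k. \tag{4.14}$$

In Steps 4 and 5 we write $p=x^k$, $q=x^{k+1}$, $s=|q-p|$, $\omega=(q-p)/s$ and $z=z(j,r)$. We drop the subscript $k$ from $l,h,\gamma,\theta,\mu$.

*Step 4: the jumps.* We verify the hypotheses of Lemma 2. By (4.11), $0.99l\le s\le1.01l$, $\omega\perp U$ and $\langle\omega,T\rangle\ge0.99$. Therefore $s\ge640h$. Also $\theta\le1/40$, and

$$\theta s(320+\mu s)\le324\,\theta l(1+\mu l)\le\tfrac23\eta_nl.$$

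This gives (a), and (4.14) gives (b).

For (c), we first show that $Q\ge s\varrho/10$ on $Z\cap B(p,3s)$. Only near $j$ occur there, since $\rho_k>3s$.

If $j\le k$, then (4.11) with $j'=k$ gives

$$\langle p-z,\omega\rangle\ge0.98(|D|+r/8),\qquad |z-p|\le9.01(|D|+r/8).$$

Hence $Q(z)\ge s(|z-q|-s)\ge s\langle p-z,\omega\rangle\ge s|z-p|/10$.

If $j>k$, then (4.11) with $j'=k+1$ gives $\langle z-q,\omega\rangle\ge-r/4\ge-|z-q|/4$. Hence

$$Q(z)=|z-q|^2+2s\langle z-q,\omega\rangle+s|z-q|\ge s|z-q|/2.$$

Now let $y\in\Omega_k$. If $|y-p|\ge2s$, then $Q(y)\ge s|y-p|$. Otherwise use (4.14) with $i=i^+$ at both $x^k$ and $x^{k+1}$. Since $v^k_{i^+}=v^{k+1}_{i^+}$, it gives $\operatorname{dist}(y,Z)\le\varrho(y)/200$. On $B(p,3s)$, the function $Q$ is $7s$-Lipschitz and $\varrho$ is $1$-Lipschitz. Comparing $y$ with a nearest point of $\overline Z$, we obtain

$$Q(y)\ge\Big(\frac{199}{2000}-\frac7{200}\Big)s\varrho(y)\ge\frac{s\varrho(y)}{20}.$$

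*Step 5: the regular steps.* Here $l=\gamma h$. By (4.11), $l\le s\le1.05l$, $\langle\omega,T\rangle\ge0.94$ and $\langle\omega,U\rangle\ge0.23$. Define

$$\Phi(R)=\begin{cases}(R^2-s^2)/(2h),&0\le R\le s,\\ \gamma(R-s)+(R-s)^2,&R\ge s.\end{cases}$$

Then $\Phi(R)\le(R^2-s^2)/(2h)$, and $y\mapsto\Phi(|y-p|)$ is $K$-Lipschitz on $C$. In view of (4.10), inequality (4.6) will follow from

$$v_i^{k+1}-V_i(j,r)\le\Phi(R),\qquad R=|z-p|, \tag{4.15}$$

for all $i,j,r$. We first note that

$$V(j,r)\succeq v^{\max\{j,k\}}-\chi(g(\xi_j)+\gamma)\,r\mathbf 1. \tag{4.16}$$

If $k\le j^*$, this follows from $\nu_j\le\chi\gamma$. If $k>j^*$, it follows from $v^j-\nu_j\mathbf 1\succeq v^{j^*+1}\succeq v^k$.

Moreover $g(\xi_j)\le g(\xi_k)+|x^j-x^k|\le\gamma+11R$ by (4.12). Therefore

$$\chi(g(\xi_j)+\gamma)r\le\gamma R/50+R^2/10. \tag{4.17}$$

We prove (4.15) in three cases.

*Case 1: $j\le k$ and $R\le2s$.* The right side of (4.17) is at most $\gamma l/10$. By (4.16), the left side of (4.15) is at most

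$$-(\tfrac23-\tfrac1{10})\gamma l\le-s^2/(2h)\le\Phi(R).$$

*Case 2: $j\le k$ and $R>2s$, or $j>k$ is far.* In both situations $R>2s$ and $v^{\max\{j,k\}}\succeq v^{k+1}-\frac18R^2\mathbf 1$, by (4.9) and (4.12). The left side of (4.15) is at most

$$R^2/8+\gamma R/50+R^2/10\le\gamma R/2+R^2/4\le\Phi(R).$$

*Case 3: $j>k$ is near.* Let $D=\xi_j-\xi_{k+1}\ge0$. By (4.11),

$$R-s\ge\langle z-q,\omega\rangle\ge0.94D-\tfrac r8+0.23r-\tfrac1{100}(D+\tfrac r8)\ge0.9D+0.1r=:X.$$

By (4.8), the numbers $\gamma_{k+1},\dots,\gamma_j$ and $g(\xi_j)$ are at most $1.001\gamma+D$. So (4.8) and (4.16) bound the left side of (4.15) by

$$\tfrac23(1.001\gamma+D)D+\chi(2.001\gamma+D)r\le\gamma X+X^2\le\Phi(R).$$

Thus $(x^k)$ is a proximal sequence.

*Step 6: noncriticality.* Let $x^*$ be an iterate or $\bar x$. By (4.12) and (4.13), passing to the limit if $x^*=\bar x$, every $z=z(j,r)$ satisfies

$$r\le9|z-x^*|,\qquad V(j,r)\succeq F(x^*)-4|z-x^*|\mathbf 1.$$

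Let $\delta>0$ be small and $|y-x^*|<\delta/3$. Then $f_i(y)\le f_i(x^*)+K\delta/3$. A term of (4.10) with $|z-x^*|\ge\delta$ is at least $f_i(x^*)+(K-4)\delta-K\delta/3$, which is larger. So the infimum may be restricted to terms with $|z-x^*|<\delta$. These have $r\le9\delta\le\frac12$.

If $x^*=x^k$ and $\delta$ is small enough, (4.12) forces $j=k$. Replacing $r$ by $r+\tau$ gives

$$f_i(y+\tau u_k)\le f_i(y)-\nu_k\tau,\qquad0\le\tau\le\tfrac12.$$

If $x^*=\bar x$, then $|x^j-\bar x|\le11\delta$. For small $\delta$ this implies $g(\xi_j)\ge\frac12$ and $|u_j-\bar u|\le\chi/(4K)$, where $\bar u=U-T(\pi)/8$. The same replacement gives

$$f_i(y+\tau\bar u)\le f_i(y)-\chi\tau/4,\qquad0\le\tau\le\tfrac12.$$

By Remark 1, $x^*$ is not Pareto critical. □

### 4.4 The characterization

We can now state the main result.

**Theorem 3** *Let $m\ge2$. For any parameters $\lambda_k>0$, $\sigma_k\in[0,1)$ and unit vectors $\varsigma^k\in\mathbb R^m_{++}$, the following are equivalent.*

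(a) *For every Lipschitz problem, every cluster point of every bounded sequence generated by Algorithm 1 is Pareto critical.*

(b) *For every metric space $C$ and every lower semicontinuous $F:C\to\mathbb R^m$, every cluster point of every totally bounded proximal sequence is metrically critical.*

(c) *Either $\inf\lambda_k=0$, or both $\sum1/\lambda_k=\infty$ and $\mathcal E>0$.*

*Proof* Theorem 2 and Remark 2 show that (c) implies (b).

Assume (b). If Algorithm 1 stops, its only cluster point is Pareto critical. Otherwise it generates a proximal sequence. Bounded subsets of $M$ are totally bounded, so Theorem 1 gives (a).

If (c) fails, there is a counterexample. It is given by Example 1 when $\sum1/\lambda_k<\infty$, and by Lemma 1 with Propositions 3 and 4 otherwise. Hence (a) fails. □

In three situations the condition takes a simpler form.

**Corollary 1**

(i) *Let $m\ge1$ and $\sup\sigma_k<1$. Then* (a) *holds if and only if $\sum1/\lambda_k=\infty$.*

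(ii) *Let $m\ge2$ and $0<\inf\lambda_k\le\sup\lambda_k<\infty$. Then* (a) *holds if and only if $\sup_k\min\{\sigma_k,\sigma_{k+1}\}<1$.*

(iii) *Let $m\ge2$, $\inf\lambda_k>0$ and $\inf_{i,k}\varsigma_i^k>0$. Then* (a) *holds if and only if $\sum1/\lambda_k=\infty$ and*

$$\inf_{a<a'\le b}\left[\sum_{k=a}^b\frac{\theta_k}{\lambda_k}+\Big(\sum_{k=a}^{a'-1}\frac1{\theta_k\lambda_k}\Big)^{-1}+\Big(\sum_{k=a'}^{b}\frac1{\theta_k\lambda_k}\Big)^{-1}\right]>0. \tag{4.18}$$

*In* (i) *and* (iii)*, the equivalence remains true if the word "bounded" is deleted from* (a)*.*

*Proof* In (i), $\mathcal E\ge2\inf\theta_k>0$. Apply Theorem 2(ii), Theorem 1 and Example 1.

In (ii), each sum in (4.2) is at least $(\theta_{a'-1}+\theta_{a'})\inf h_k$. The excursion with $a=a'-1$, $b=a'$ and $l_k=\max\{1,h_k\}$ has sum at most a constant times $\theta_{a'-1}+\theta_{a'}$. So $\mathcal E>0$ if and only if $\inf(\theta_k+\theta_{k+1})>0$, and Theorem 3 applies.

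In (iii), $\mu_kh_k$ is bounded away from zero. So the sum in (4.2) is within constant factors of $\sum\theta_kl_k^2/h_k$. On one half of an excursion put $P=\sum\theta_kh_k$ and $S=\sum h_k/\theta_k$. Then $\sum\theta_kl_k^2/h_k\ge\max\{P,1/S\}$, by $l_k\ge h_k$ and the Cauchy–Schwarz inequality. The choice $l_k=h_k+h_k/(\theta_kS)$ gives at most $2P+2/S$. Thus $\mathcal E>0$ is equivalent to (4.18), and Theorem 3 applies. Unbounded sequences are covered by Theorems 2(ii) and 1. □

The weights play no role in (i) and (ii). In general they can decide the outcome.

**Example 2** Let $m\ge2$ and $\lambda_k=k+1$. Let $\sigma_k=1-1/n$ for $k\in\{2^n,2^n+1\}$, $n\ge1$, and $\sigma_k=0$ otherwise. On any interval of indices, $\sum1/(\theta_k\lambda_k)\le\sum\theta_k/\lambda_k+4$. Hence (4.18) holds, and (a) is true for constant weights.

Suppose instead that $\min_i\varsigma_i^k\le1/(k+1)$, so that $\mu_k\le1$. For large $n$, the indices $2^n$ and $2^n+1$ with $l_k=1$ form an excursion whose sum is at most $4/n$. Then $\mathcal E=0$, and (a) is false.

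## 5 Application: cluster points as collective traps

Bento et al. (2022, Sect. 5) interpret $f_i$ as the dissatisfaction of member $i$ of a group. A position is a *collective stationary trap* if no move gives every member an advantage greater than that member's resistance to moving. Under (1.1), and more generally under the assumption below, the cluster points of a proximal sequence are themselves such traps, for quadratic resistance and against moves of any length. The proof is the usual limiting argument for the scalar proximal method, combined with (4.3).

**Proposition 5** *Let $F$ be lower semicontinuous on a metric space $C$, and suppose that $\Lambda=\limsup\lambda_k/(1-\sigma_k)<\infty$. If $\bar x$ is a cluster point of a proximal sequence, then no $y\in C$ satisfies*

$$F(y)+\tfrac\Lambda2d^2(\bar x,y)\mathbf 1\prec F(\bar x).$$

*Proof* Such a $y$ would lie in every $\Omega_k$. Maximizing the bound in (4.3) over $s_k$ gives $\psi_k(y)\le d^2(x^k,y)/\theta_k$. By (4.1) and $F(\bar x)\preceq F(x^{k+1})$,

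$$\min_i\,(f_i(\bar x)-f_i(y))\le\frac{\lambda_k}{2\theta_k}d^2(x^k,y).$$

Passing to the limit along a subsequence converging to $\bar x$ gives a contradiction. □

## 6 Conclusions

For two or more objectives, (1.2) describes exactly the parameters that guarantee Pareto criticality of the cluster points of bounded sequences of Algorithm 1 on all Lipschitz problems. Corollary 1 extends the characterization to unbounded sequences when $\sup\sigma_k<1$, and when both $\lambda_k$ and the weights are bounded away from zero. We have not characterized the remaining cases for unbounded sequences. For a single objective with $\sup\sigma_k=1$, we have shown that (1.2) is sufficient for bounded sequences, but we do not claim that it is necessary.
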